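\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nh}{\widehat{\mathcal{N}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newenvironment{pf}{\par\noindent{\bf Proof.} }{\hfill\rule{2.2mm}{2.2mm}\par\medskip}

\title{Constant positive linear dependence and quasi-normality for disjunctive systems: counterexamples and exact criteria}
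\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Xu and Ye asked whether their constant positive linear dependence condition (CPLD) for disjunctive systems implies quasi-normality. For continuously differentiable data, we determine exactly which disjunctive sets have this property. We construct a union of two simplicial cones in $\R^3$ for which the implication fails in every linear coordinate system, and show that no such set exists in the plane. The violating system must depend on the coordinates, because each fixed smooth system satisfying CPLD is quasi-normal in almost all of them. We also prove that a smooth system with convex polyhedral constraint sets has a local error bound if and only if it is quasi-normal after almost every linear change of coordinates in the range of the whole constraint mapping. Finally, we characterize the sets for which the piecewise relaxed CPLD implies the relaxed CPLD. This implication is known in dimension two. In each higher dimension it fails for every nonconvex union of full-dimensional polyhedral cones in general position with a pointed convex hull.

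\medskip
\noindent{\bf Key Words.} Disjunctive system, CPLD, RCPLD, piecewise RCPLD, quasi-normality, error bound.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification.} 49J52, 90C31, 90C33.

\section{Introduction}

We study constraint qualifications for the system
\begin{equation}\label{sys}
g(x)\le 0,\qquad h(x)=0,\qquad \Phi_i(x)\in\Gamma_i,\quad i=1,\dots,l.
\end{equation}
Here $g,h,\Phi_i$ are continuously differentiable mappings between Euclidean spaces. Each $\Gamma_i$ is a disjunctive set, that is, a finite union of convex polyhedra, called its pieces. When the pieces are boxes, the set is called ortho-disjunctive \cite{BCH}. Complementarity, vanishing and switching constraints are of this kind.

For nonlinear programs, the condition CPLD of Qi and Wei \cite{QW} implies quasi-normality, as shown by Andreani et al.\ \cite{AMS}. Its relaxed form RCPLD does not \cite{AHSS}. Ye and Zhang \cite[Theorem 2.3]{YZ} carried the implication over to complementarity constraints. For general constraint sets, quasi-normality is a sufficient condition for a local error bound \cite{BCH,GYZ}.

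Xu and Ye \cite{XY} extended CPLD and RCPLD to (\ref{sys}) by means of generators of normal cones, and introduced a piecewise RCPLD. They obtained two implications only for special sets. First, CPLD implies quasi-normality for their ortho-disjunctive systems, and the general case is posed as an open question in \cite[Section 5]{XY}. Second, the piecewise RCPLD implies RCPLD for sets in the plane \cite[Theorem 4.3]{XY}; they give one counterexample in $\R^3$. Xiao and Ye \cite{XiY} later compared these two conditions for unions of subspaces. Our aim is to find how far the two implications extend.

A simple system shows what is at stake. Benko et al.\ \cite{BCH} used
\[
(x,-x^2)\in\{y\in\R^2:\ y_2\ge |y_1|\}
\]
as an example in which quasi-normality fails at $x=0$. This system satisfies CPLD: its abnormal multiplier $(0,-1)$ needs both generators $(\pm1,-1)$, and any two vectors in $\R$ are dependent. So the bare answer to the open question is negative. However, a rotation of the range turns the system into two inequalities, and quasi-normality is restored. One may therefore hope that the implication holds for every set once it is written in suitable coordinates. We show that this hope fails for sets, although it is correct for each individual system.

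Our contributions are the following.
\begin{itemize}
\item We give a condition on a disjunctive set and its generators that is necessary and sufficient for CPLD to imply quasi-normality for all smooth data (Theorem \ref{thm:QN}).

\item We construct a union of two simplicial cones in $\R^3$ that violates this condition in every linear coordinate system (Theorem \ref{thm:example}). No planar set and no full-dimensional convex set behaves in this way.

\item We show that a single system cannot serve as a counterexample in all coordinates. Quasi-normality in almost all coordinates is equivalent to an angle condition (Theorem \ref{thm:generic}), which follows from CPLD. When the sets are convex and all constraints are transformed together, it is equivalent to the error bound property (Corollary \ref{cor:generic}). This covers ordinary nonlinear programs.

\item We characterize the decompositions for which the piecewise RCPLD implies RCPLD, and those for which the converse holds (Theorem \ref{thm:piece}). Above dimension two, the first implication fails for generic nonconvex unions of full-dimensional cones with a pointed convex hull (Corollary \ref{cor:piece}).
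\end{itemize}

Section 2 recalls the definitions and proves an estimate. Section 3 constructs the test systems behind the necessity proofs. Sections 4 and 5 treat quasi-normality in fixed and in variable coordinates. Section 6 concerns the piecewise RCPLD, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th unit vector and $\nabla F$ is the Jacobian of $F$. The distance to a set $C$ is $d_C$, and its polar cone is $C^\circ$. The regular and limiting normal cones are $\Nh_C$ and $\N_C$; see \cite{RW}. Families of vectors are counted with multiplicity.

\section{Preliminaries}

Fix a point $\bar x$ in the solution set $\mathcal F$ of (\ref{sys}). All conditions below are local. We may therefore drop the inactive inequalities, translate so that $\Phi_i(\bar x)=0$, discard the pieces not containing $0$, and replace the other pieces by their tangent cones. Each $\Gamma_i$ is then a \emph{disjunctive cone}, a finite union of convex polyhedral cones.

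We regard each inequality as a block with the set $\R_-$ and each equation as a block with the set $\{0\}$. The system becomes
\begin{equation}\label{block}
F(x)=(F_1(x),\dots,F_q(x))\in D=D_1\times\dots\times D_q,\qquad F(\bar x)=0.
\end{equation}
It has the \emph{error bound property} if $d_{\mathcal F}(x)\le\kappa\, d_D(F(x))$ for some $\kappa$ and all $x$ near $\bar x$. A \emph{subsystem} is obtained by replacing each $\Gamma_i$ with one of its pieces.

A disjunctive cone $\Gamma$ has finitely many regular normal cones. They are convex polyhedral, and
\begin{equation}\label{normals}
\N_\Gamma(0)=\bigcup_{y\in\Gamma}\Nh_\Gamma(y),\qquad
\Nh_\Gamma(ty)=\Nh_\Gamma(y)\subseteq y^\perp\quad(t>0).
\end{equation}

For a pair $A=(A^I,A^E)$ of disjoint finite sets, put $\G(A)=\cone A^I+\spn A^E$. We also write $A$ for $A^I\cup A^E$. Following \cite{XY}, a \emph{generator} of a convex polyhedral cone $K$ is a pair with $\G(A)=K$, with $A^E$ linearly independent, and with as few vectors as possible. If $K$ is pointed, then $A^E=\emptyset$ and $A^I$ has one vector on each extreme ray. Otherwise there is a choice.

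We fix a generator for every nonzero regular normal cone. Let $A^I_\Gamma$ and $A^E_\Gamma$ be the unions of the first and of the second components of the generators of the cones $\Nh_\Gamma(y)$. Call $A$ \emph{admissible} if it is nonempty and linearly independent, and
\[
A^I\subseteq A_\Gamma^I,\qquad A^E\subseteq A_\Gamma^E,\qquad \G(A)\subseteq\N_\Gamma(0).
\]
The admissible pairs form a finite family $\A(\Gamma)$, closed under taking nonempty subpairs. Carath\'eodory's lemma, applied to the generator of $\Nh_\Gamma(y)$, gives
\begin{equation}\label{cara}
0\ne\lambda\in\Nh_\Gamma(y)\quad\Longrightarrow\quad
\lambda\in\G(A)\subseteq\Nh_\Gamma(y)\ \text{ for some }A\in\A(\Gamma).
\end{equation}

An \emph{abnormal multiplier} is a nonzero $\lambda=(\lambda_1,\dots,\lambda_q)\in\N_D(0)$ with $\nabla F(\bar x)^T\lambda=0$. A \emph{frame} for $\lambda$ assigns to each block with $\lambda_i\neq0$ a pair $A_i\in\A(D_i)$ such that $\lambda_i\in\G(A_i)$, and sets $A_i=\emptyset$ for the other blocks. For smooth data, the conditions of \cite[Definitions 3.1, 4.1 and 4.2]{XY} take the following form. We omit the prefix MPDC used there.

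\begin{defn}\label{def:cpld}
Given an abnormal multiplier and a frame, consider the vectors
\begin{equation}\label{family}
\nabla F_i(x)^T\beta,\qquad \beta\in A_i,\quad i=1,\dots,q.
\end{equation}
\begin{itemize}
\item[\rm(i)] {\rm CPLD} holds if, for every abnormal multiplier and frame, these vectors are linearly dependent for all $x$ near $\bar x$.
\item[\rm(ii)] {\rm RCPLD} holds if $\nabla h$ has constant rank near $\bar x$ and the following is true. For every abnormal multiplier with a nonzero block other than an equation, and every frame, the vectors {\rm(\ref{family})} that do not come from equations are linearly dependent modulo the range of $\nabla h(x)^T$, for all $x$ near $\bar x$.
\item[\rm(iii)] The {\rm piecewise RCPLD} holds if every subsystem satisfies {\rm RCPLD}.
\end{itemize}
\end{defn}

Conditions (i) and (ii) also make sense \emph{with respect to} another finite family $\A$ of linearly independent pairs: replace $\A(\Gamma_i)$ by $\A$, and $\N_{\Gamma_i}(0)$ by $\{0\}\cup\bigcup_{A\in\A}\G(A)$. In this language, the piecewise RCPLD is RCPLD with respect to the families $\PP(\Gamma_i)$, where
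\[
\PP(\Gamma):=\bigcup_r\A(C_r)\qquad\text{for }\Gamma=\bigcup_r C_r .
\]

An \emph{abnormal sequence} consists of an abnormal multiplier $\lambda$ and points $x^k\to\bar x$ and $D\ni y^k\to0$ with $\lambda\in\Nh_D(y^k)$. Its \emph{residuals} are $u^k=F(x^k)-y^k$. By (\ref{normals}),
\begin{equation}\label{pairing}
\ip{\lambda}{u^k}=\ip{\lambda}{F(x^k)}.
\end{equation}

\begin{defn}[\cite{BCH,GYZ}]\label{def:qn}
The system is \emph{quasi-normal} at $\bar x$ if there is no abnormal sequence such that, for all $k$, each nonzero coordinate of $\lambda$ has a positive product with the corresponding coordinate of $u^k$.
\end{defn}

The usual definition allows $\Nh_D(y^k)\ni\lambda^k\to\lambda$. This is equivalent, since $\Nh_D(y^k)$ is constant along a subsequence. Quasi-normality implies the error bound property \cite{BCH,GYZ}.

The constant rank statement in the next proof is essentially the fact, due to Andreani et al.\ \cite{AHSS2}, that RCPLD implies constant rank of the subspace component.

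\begin{lemma}\label{lem:small}
Let $\lambda$ be an abnormal multiplier with a frame $(A_i)$, and let $\varepsilon>0$. If {\rm CPLD} holds, then for all $x$ near $\bar x$,
\begin{equation}\label{small}
|\ip{\lambda}{F(x)}|\le\varepsilon\sum_i\sum_{\beta\in A_i}|\ip{\beta}{F_i(x)}|.
\end{equation}
If {\rm RCPLD} holds, the same is true with $\varepsilon\|h(x)\|$ added on the right.
\end{lemma}
\begin{pf}
We treat RCPLD. For CPLD, handle the equations like the other blocks and delete $h$ from the argument.

Expand each $\lambda_i$ that does not belong to an equation in the vectors of $A_i$. Discard the vectors with coefficient zero, and change the sign of those with a negative coefficient, which lie in $A_i^E$. This gives
\[
\ip{\lambda}{F(x)}=\sum_{j=1}^s\alpha_jf_j(x)+\ip{\mu}{h(x)},\qquad \alpha_j>0,
\]
where each $f_j$ has the form $\pm\ip{\beta}{F_i}$. Let
\[
K(x)=\Big\{\gamma\in\R^s:\ \sum_j\gamma_j\nabla f_j(x)\in\operatorname{range}\nabla h(x)^T\Big\}.
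\]
The subspace $K(\bar x)$ contains the positive vector $\alpha$. Hence it is spanned by the extreme rays of $K(\bar x)\cap\R^s_+$.

Let $\gamma$ be a unit vector on such a ray, with support $S$. Every vector of $K(\bar x)$ supported in $S$ is a multiple of $\gamma$. Moreover $\gamma$ yields an abnormal multiplier whose frame, outside the equations, consists of the vectors indexed by $S$. By RCPLD, $K(x)$ contains a unit vector supported in $S$ for all $x$ near $\bar x$. Since $\nabla h$ has constant rank, the only possible limits of these unit vectors as $x\to\bar x$ are $\pm\gamma$.

Applying this to a basis of extreme rays gives $\dim K(x)\ge\dim K(\bar x)$ near $\bar x$. The Jacobian of $(f,h)$ has rank $s+\operatorname{rank}\nabla h(x)-\dim K(x)$, and rank is lower semicontinuous. So this rank is constant near $\bar x$.

By the rank theorem, $(f,h)$ maps a neighborhood of $\bar x$ into a $C^1$ manifold through $0$ whose tangent space is the range of the Jacobian at $\bar x$. The vector $(\alpha,\mu)$ is orthogonal to that space. Thus $\ip{(\alpha,\mu)}{z}=o(\|z\|)$ on the manifold, which is the claim.
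\end{pf}

\section{A family of test systems}

The criteria in Sections 4 and 6 are both expressed by the following notion.

\begin{defn}
Let $\A$ be a finite family of linearly independent pairs in $\R^p$, and let $V$ be a subspace. We say that $\A$ \emph{covers} a nonzero vector $\lambda$ \emph{inside} $V$ if $\lambda\in\G(A)\subseteq V$ for some $A\in\A$.
\end{defn}

A vector that is not covered can be made an abnormal multiplier of a system in which every required dependence holds because there are more vectors than variables. We identify $\R^p$ with $\R^p\times\{0\}\subset\R^{p+1}$.

\begin{lemma}\label{lem:test}
Let $0\ne\lambda\in V\subseteq\R^p$, and suppose that $\A$ does not cover $\lambda$ inside $V$. Then the following holds for every $d$ in a dense open subset of $V^\perp\subseteq\R^p$. With $a=(d,1)$, there is a basis $c_1,\dots,c_p$ of $a^\perp\subset\R^{p+1}$ such that
\begin{itemize}
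\item[\rm(i)] $\lambda=\sum_j\alpha_jc_j$ with all $\alpha_j>0$;
\item[\rm(ii)] the system in $x\in\R^{p+1}$ given by
\begin{equation}\label{test}
g_j(x):=\ip{a}{x}^2-\ip{c_j}{x}\le0\quad(j=1,\dots,p),\qquad (x_1,\dots,x_p)\in\Gamma
\end{equation}
satisfies {\rm CPLD} and {\rm RCPLD} with respect to $\A$ at $\bar x=0$.
\end{itemize}
\end{lemma}
\begin{pf}
Step 1: Let $\A_\lambda$ consist of the pairs $A\in\A$ with $\lambda\in\G(A)$. None of them lies in $V$. So for each of them, the vectors of $V^\perp$ orthogonal to $A$ form a proper subspace of $V^\perp$. Take $d$ outside these finitely many subspaces and put $H=a^\perp$. Then $\dim H=p$ and $V\subseteq H$, and
\[
\dim(H\cap\spn A)=|A|-1\qquad(A\in\A_\lambda).
\]

Step 2: Take an open ball $U$ about $\lambda$ that misses $0$ and every cone $\G(A)$ with $A\in\A\setminus\A_\lambda$. The bases of $H$ that lie in $U$ and satisfy (i) form a nonempty open subset of $H^p$. Choose one in general position, so that for all $J\subseteq\{1,\dots,p\}$ and $A\in\A_\lambda$,
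\begin{equation}\label{transv}
|J|+|A|-1\le p\quad\Longrightarrow\quad\spn\{c_j:j\in J\}\cap\spn A=\{0\}.
\end{equation}
This is possible because each requirement excludes only a proper algebraic subset of $H^p$.

Step 3: Let $(\alpha',\eta)$ be an abnormal multiplier of (\ref{test}) with respect to $\A$. Then $\alpha'\ge0$ and $\eta=\sum_j\alpha'_jc_j$. Since the $c_j$ are independent, both $\alpha'$ and $\eta$ are nonzero. Let $J$ be the support of $\alpha'$, and let $\eta\in\G(A)$ with $A\in\A$.

A positive multiple of $\eta$ lies in $U$, so $A\in\A_\lambda$. By (\ref{transv}), $|J|+|A|\ge p+2$. The family (\ref{family}) therefore consists of at least $p+2$ vectors in $\R^{p+1}$, and it is dependent at every $x$. As there are no equations, CPLD and RCPLD both hold.
\end{pf}

\section{CPLD as a sufficient condition for quasi-normality}

For $y,\lambda\in\R^p$, define
\[
V(y,\lambda)=\{\eta\in\R^p:\ \ip{\eta}{y}=0,\ \text{ and }\eta_j=0\text{ whenever }\lambda_j=0\}.
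\]
We say that a disjunctive cone $\Gamma$, with its fixed generators, has \emph{property} (Q) if
\[
\A(\Gamma)\text{ covers }\lambda\text{ inside }V(y,\lambda)\quad\text{whenever }y\in\Gamma\text{ and }0\ne\lambda\in\Nh_\Gamma(y).
\]

\begin{thm}\label{thm:QN}
\begin{itemize}
\item[\rm(a)] If every $\Gamma_i$ has property {\rm(Q)}, then {\rm CPLD} implies quasi-normality for {\rm(\ref{sys})}.
\item[\rm(b)] If $\Gamma\subseteq\R^p$ does not have property {\rm(Q)}, then some system of the form {\rm(\ref{test})} satisfies {\rm CPLD} and is not quasi-normal at $0$.
\end{itemize}
\end{thm}
\begin{pf}
(a) The sets $\R_-$ and $\{0\}$ in $\R$ have property (Q), so every $D_i$ has it. Suppose that an abnormal sequence violates quasi-normality. There are finitely many frames. Along a subsequence, one frame therefore satisfies $A_i\subseteq V(y_i^k,\lambda_i)$ for all $i$ and $k$.

Let $\rho_k>0$ be the sum of the absolute values of those coordinates of $u^k$ at which $\lambda$ is nonzero. By (\ref{pairing}) and the sign condition, $\ip{\lambda}{F(x^k)}\ge c\rho_k$ with a constant $c>0$. Each $\beta\in A_i$ is orthogonal to $y_i^k$ and vanishes wherever $\lambda_i$ does. Hence
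\[
|\ip{\beta}{F_i(x^k)}|=|\ip{\beta}{u_i^k}|\le\|\beta\|\rho_k.
\]
For small $\varepsilon$ this contradicts (\ref{small}).

(b) Let (Q) fail at $(y,\lambda)$, and put $V=V(y,\lambda)$. By (\ref{normals}), $\lambda\in V$. The space $V^\perp$ consists of the vectors $sy+w$, where $s\in\R$ and $w$ vanishes on the support of $\lambda$. Those representable with $s>0$ form a nonempty open subset of $V^\perp$. We may thus apply Lemma \ref{lem:test} to $\A(\Gamma)$ with $d=sy+w$ and $s>0$. The resulting system satisfies CPLD, and $(\alpha,\lambda)$ is an abnormal multiplier.

For $t\downarrow0$, take $x=ta+t^3\lambda$ and the point $(0,tsy)\in\R_-^p\times\Gamma$. The multiplier $(\alpha,\lambda)$ is a regular normal at this point. The residuals of the inequalities are
\[
g_j(x)=t^2\|a\|^4-t^3\ip{c_j}{\lambda},
\]
which are positive for small $t$. The residual of the last block is $tw+t^3\lambda$. It agrees with $t^3\lambda$ on the support of $\lambda$. So quasi-normality fails.
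\end{pf}

\begin{example}\label{ex:Q}\rm
(i) An ortho-disjunctive cone of any dimension has property (Q) when signed unit vectors are used as generators. Its regular normal cones are products of intervals, so $\lambda$ is covered by the signed unit vectors of its own support.

(ii) Property (Q) holds if each regular normal cone lies in an orthant, since no cancellation can then occur in (\ref{cara}). This includes every disjunctive cone with $\Gamma-\R_+^p=\Gamma$.

(iii) Property (Q) fails for the epigraph of every polyhedral norm. Indeed, $V(0,-e_p)=\R e_p$, and $-e_p$ is an interior point of the pointed cone $\Gamma^\circ$.
\end{example}

\begin{remark}\rm
The criterion is the same for the weaker directional quasi-normality of \cite{BYZ,BCH}. That condition only excludes sequences for which, with $t_k=\|x^k-\bar x\|$, one has $(x^k-\bar x)/t_k\to v$ and $y^k/t_k\to\nabla F(\bar x)v$. To meet this extra requirement in (b), add a variable that occurs in no constraint and give it the value $\sqrt t$.
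\end{remark}

\section{Quasi-normality under changes of coordinates}

For an invertible matrix $M$, the constraints $\Phi(x)\in\Gamma$ and $M\Phi(x)\in M\Gamma$ are equivalent. Normals and generators are carried along by $M^{-T}$, so CPLD is unaffected. If $b_1,\dots,b_p$ are the columns of $M^{-1}$, the new coordinates of a normal $\lambda$ are the numbers $\ip{\lambda}{b_j}$.

\subsection{A set for which no coordinates work}

\begin{proposition}\label{prop:repair}
Let $\Gamma\subseteq\R^p$ be a disjunctive cone. If $p\le2$, or if $\Gamma$ is convex with nonempty interior, then $M\Gamma$ has property {\rm(Q)} for some invertible $M$.
\end{proposition}
\begin{pf}
By (\ref{cara}), the requirement in (Q) holds whenever $\dim\Nh_\Gamma(y)\le1$. For $p\le2$, only $\Nh_\Gamma(0)$ can have dimension two. Its generator is then a basis of $\R^2$, and we let $M^{-T}$ map it to the unit vectors. In the convex case, take for $b_1,\dots,b_p$ a basis contained in $-\Gamma$. All normals of $M\Gamma$ then lie in $\R^p_+$, and Example \ref{ex:Q}(ii) applies.
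\end{pf}

With two pieces in dimension three, this is no longer possible.

\begin{thm}\label{thm:example}
Let $\Gamma^*=C_+\cup C_-\subset\R^3$, where
\[
C_\pm=\cone\{(\pm2,1,1),\ (\pm2,-1,1),\ (\pm3,0,1)\}.
\]
For every invertible $M$, there is a system of the form {\rm(\ref{test})} with $\Gamma=M\Gamma^*$ that satisfies {\rm CPLD} and is not quasi-normal at $0$.
\end{thm}
\begin{pf}
Step 1: We list the generators. The pieces are cones over disjoint triangles in the plane $y_3=1$. Hence the regular normal cones at nonzero points are faces of $C_+^\circ$ or $C_-^\circ$. At the origin, the regular normal cone is the polar of $\conv\Gamma^*$, which is a cone over a hexagon.

All these normal cones are pointed. Up to positive scaling, the generating vectors are the facet normals
\[
n_0=(-1,0,2),\qquad n_1=(1,1,-3),\qquad n_2=(1,-1,-3)
\]
of $C_+$, their mirror images $(1,0,2)$ and $(-1,\pm1,-3)$ for $C_-$, and the two remaining facet normals of $\conv\Gamma^*$,
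\[
m_1=(0,1,-1)=n_0+n_1,\qquad m_2=(0,-1,-1)=n_0+n_2.
\]
The vector $(1,0,2)$ lies outside $C_+^\circ$, and $(-1,\pm1,-3)$ lie in its interior. So the generating vectors on the boundary of $C_+^\circ$ are exactly $n_0,n_1,n_2,m_1,m_2$.

Step 2: Suppose that $M\Gamma^*$ has property (Q). Let $b$ be a column of $M^{-1}$ with $b\notin C_+\cup(-C_+)$. Then $\ip{\cdot}{b}$ takes both signs on the simplicial cone $C_+^\circ$. The plane $b^\perp$ therefore meets the boundary of $C_+^\circ$ in two rays, which do not lie in a common facet.

Let $\lambda$ span one of these rays. It lies in a facet $C_+^\circ\cap v^\perp=\Nh_{\Gamma^*}(v)$, where $v$ spans an extreme ray of $C_+$. The new coordinate $\ip{\lambda}{b}$ is zero. By (Q), $\A(\Gamma^*)$ covers $\lambda$ inside $v^\perp\cap b^\perp$. This subspace is $\R\lambda$, because $b$ is not parallel to $v$. Thus both rays are spanned by generating vectors.

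Step 3: Any two of $n_0,n_1,n_2$ lie in a common facet of $C_+^\circ$. So do $n_0,n_j,m_j$ for $j=1,2$. The two rays must therefore be spanned by $\{m_1,m_2\}$, $\{m_1,n_2\}$ or $\{m_2,n_1\}$. Computing the orthogonal lines, we obtain
\[
b\notin C_+\cup(-C_+)\quad\Longrightarrow\quad b\text{ is parallel to }e_1,\ (4,1,1)\text{ or }(4,-1,1).
\]
By symmetry,
\[
b\notin C_-\cup(-C_-)\quad\Longrightarrow\quad b\text{ is parallel to }e_1,\ (-4,1,1)\text{ or }(-4,-1,1).
\]
The two double cones meet only at $0$, so at least one implication applies to each column. The four vectors $(\pm4,\pm1,1)$ lie in neither double cone. If $b$ were parallel to one of them, both implications would apply, and one conclusion would be false.

Hence all columns of $M^{-1}$ are parallel to $e_1$, which is impossible. So $M\Gamma^*$ does not have property (Q), and Theorem \ref{thm:QN}(b) provides the system.
\end{pf}

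\subsection{Almost all coordinates work for a fixed system}

We now show that the quantifiers in Theorem \ref{thm:example} cannot be exchanged. A product of disjunctive cones is disjunctive, so in the next definition and theorem the constraints may be grouped into blocks (\ref{block}) in any way.

\begin{defn}
The \emph{angle condition} holds for a given grouping if there is no abnormal sequence such that, for some $c>0$,
\begin{equation}\label{angle}
\ip{\lambda_i}{u_i^k}\ge c\|u_i^k\|>0\qquad\text{for all $k$ and all blocks with }\lambda_i\neq0.
\end{equation}
\end{defn}

This condition is invariant under linear changes of coordinates within the blocks. Replacing (\ref{angle}) by $\ip{\lambda_i}{u_i^k}>0$ gives the stronger PQ-normality of \cite{BCH}. Comparing a multiplier with the direction of the residual is a familiar device in criteria for metric subregularity; see, e.g., Gfrerer \cite{Gf}.

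\begin{thm}\label{thm:generic}
For invertible matrices $M_1,\dots,M_q$, consider the system
\begin{equation}\label{Msys}
M_iF_i(x)\in M_iD_i,\qquad i=1,\dots,q.
\end{equation}
If the angle condition holds, then {\rm(\ref{Msys})} is quasi-normal at $\bar x$ for Lebesgue almost all $(M_1,\dots,M_q)$. Otherwise quasi-normality fails on a nonempty open set of such tuples.
\end{thm}
\begin{pf}
Write $b_{ij}$ for the columns of $M_i^{-1}$. In (\ref{Msys}), the multiplier has the coordinates $\ip{\lambda_i}{b_{ij}}$ and the residuals are $M_iu_i^k$.

Step 1: Suppose that an abnormal sequence satisfies (\ref{angle}). Along a subsequence, $u_i^k/\|u_i^k\|\to v_i$ with $\ip{\lambda_i}{v_i}>0$ for each block with $\lambda_i\ne0$. For these blocks choose a basis $(b_{ij})_j$ close to $v_i$ whose conic hull has $v_i$ in its interior. Then $M_iv_i$ and $M_i^{-T}\lambda_i$ have only positive coordinates. This is an open condition on $M_i$, and under it a tail of the subsequence violates quasi-normality.

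Step 2: We define the exceptional null set. For each regular normal cone $N$ of $D$ and each set $P$ of blocks, let
\[
K(N,P)=\{\eta\in N:\ \nabla F(\bar x)^T\eta=0,\ \eta_i=0\text{ for }i\notin P\}.
\]
Let $E$ be the span of a face of one of these polyhedral cones, and let $Z$ be a set of index pairs $(i,j)$. There are finitely many choices of $(E,Z)$. Denote by $E_Z$ the open subset of $E$ on which $\eta_i\ne0$ for every block $i$ occurring in $Z$. For $\eta\in E_Z$, the mapping
\[
\Theta(\eta,b)=\big(\ip{\eta_i}{b_{ij}}\big)_{(i,j)\in Z}
\]
has a surjective derivative in $b$, since each component involves its own vector $b_{ij}$.

By the parametric transversality theorem \cite[Chapter 2]{GP}, for almost all $b$ the origin is a regular value of $\Theta(\cdot,b)$ on $E_Z$. As this mapping is linear, we conclude:
\begin{equation}\label{onto}
\text{if $\Theta(\cdot,b)$ has a zero in $E_Z$, then it maps $E$ onto $\R^Z$.}
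\end{equation}
Matrix inversion preserves null sets. So for almost all $(M_i)$, (\ref{onto}) holds for all $(E,Z)$ at once.

Step 3: Fix such matrices, and suppose that an abnormal sequence violates quasi-normality of (\ref{Msys}). Pass to a subsequence on which $N=\Nh_D(y^k)$ and the signs $\sigma_{ij}\in\{-1,0,1\}$ of the numbers $(M_iu_i^k)_j$ are constant. Put
\[
P=\{i:\lambda_i\ne0\},\qquad Z=\{(i,j):\ i\in P,\ \ip{\lambda_i}{b_{ij}}=0\}.
\]
Let $E$ be the span of the face of $K(N,P)$ that has $\lambda$ in its relative interior. Then $\lambda\in E_Z$ and $\Theta(\lambda,b)=0$. By (\ref{onto}), some $\eta\in E$ satisfies $\ip{\eta_i}{b_{ij}}=\sigma_{ij}$ for all $(i,j)\in Z$.

For small $\varepsilon>0$, the vector $\lambda'=\lambda+\varepsilon\eta$ lies in $K(N,P)$, and its nonzero blocks are those in $P$. So $(\lambda',x^k,y^k)$ is an abnormal sequence. For $i\in P$, every coordinate $\ip{\lambda'_i}{b_{ij}}$ now has the sign $\sigma_{ij}$, and not all of these signs vanish. Therefore
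\[
\ip{\lambda_i'}{u_i^k}=\sum_j|\ip{\lambda_i'}{b_{ij}}|\,|(M_iu_i^k)_j|\ge c\|u_i^k\|>0
\]
with $c$ independent of $k$. Thus the angle condition fails.
\end{pf}

\begin{corollary}\label{cor:generic}
\begin{itemize}
\item[\rm(a)] If {\rm CPLD} holds, then the system $g(x)\le0$, $h(x)=0$, $M_i\Phi_i(x)\in M_i\Gamma_i$, $i=1,\dots,l$, is quasi-normal for almost all $(M_1,\dots,M_l)$.
\item[\rm(b)] If {\rm RCPLD} holds, or if every subsystem has the error bound property, then $MF(x)\in MD$ is quasi-normal for almost every invertible matrix $M$ acting on the whole range of $F$.
\item[\rm(c)] Let all $\Gamma_i$ be convex. Then the following are equivalent: the error bound property holds; $MF(x)\in MD$ is quasi-normal for some invertible $M$; it is quasi-normal for almost every invertible $M$.
\item[\rm(d)] For every nonconvex disjunctive cone $\Gamma$, there is a smooth system $F(x)\in\Gamma$ with the error bound property such that $MF(x)\in M\Gamma$ fails to be quasi-normal for a nonempty open set of matrices $M$.
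\end{itemize}
\end{corollary}
\begin{pf}
(a) Use the blocks of Section 2. Rescaling a one-dimensional block does not affect quasi-normality, so it suffices to verify the angle condition. Suppose that (\ref{angle}) holds. By (\ref{normals}) and (\ref{cara}), along a subsequence there is a fixed frame with $A_i\subseteq(y_i^k)^\perp$. Lemma \ref{lem:small} and (\ref{pairing}) give
\[
\ip{\lambda}{u^k}=o\Big(\sum_{i:\,\lambda_i\ne0}\|u_i^k\|\Big).
\]
This contradicts the sum of the inequalities (\ref{angle}).

(b) We verify the angle condition for a single block. Take an abnormal sequence with $u^k\ne0$. Under RCPLD, the argument in (a) gives $\ip{\lambda}{u^k}=o(\|u^k\|)$, since $h(x^k)$ is a part of $u^k$.

In the other case, pass to a subsequence on which $y^k$ lies in a fixed product $C$ of pieces. Then $\lambda\in\N_C(y^k)\subseteq C^\circ$. The error bound of this subsystem gives points $z^k$ with $F(z^k)\in C$ and $\|x^k-z^k\|\le\kappa\|u^k\|$. Since $\nabla F(\bar x)^T\lambda=0$,
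\[
\ip{\lambda}{u^k}\le\ip{\lambda}{F(x^k)-F(z^k)}=o(\|u^k\|).
\]
In both cases (\ref{angle}) is impossible.

(c) Quasi-normality implies the error bound property, which does not depend on $M$. For the remaining implication, apply (b) with each $\Gamma_i$ as its only piece.

(d) A nonconvex closed cone is not Clarke regular at $0$, because it is its own tangent cone there. Hence $\N_\Gamma(0)\ne\Gamma^\circ$. So there are $y,v\in\Gamma$ and $\lambda\in\Nh_\Gamma(y)$ with $\ip{\lambda}{v}>0$. Let $F(x)=x^2v$ for $x\in\R$. Every point is feasible, so the error bound holds. The points $x^k=1/k$ and $y^k=y/k^3$ satisfy (\ref{angle}) for large $k$, and Theorem \ref{thm:generic} applies.
\end{pf}

\begin{remark}\rm
By \cite[Theorem 4.2]{XY}, applied to each subsystem, part (b) covers the piecewise RCPLD. As a by-product, (a) and (b) give the error bound property under CPLD or RCPLD for smooth data. In particular, the counterexamples above do have error bounds.
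\end{remark}

\section{The piecewise RCPLD as a sufficient condition for RCPLD}

The test systems also determine how far \cite[Theorem 4.3]{XY} extends.

\begin{thm}\label{thm:piece}
Let $\Gamma=\bigcup_rC_r$ be a disjunctive cone with fixed pieces and generators. Consider all smooth systems {\rm(\ref{sys})} with $\Gamma_i=\Gamma$ and $\Phi_i(\bar x)=0$.
\begin{itemize}
\item[\rm(a)] The piecewise {\rm RCPLD} implies {\rm RCPLD} for all these systems if and only if, for each $B\in\A(\Gamma)$, the family $\PP(\Gamma)$ covers every nonzero $\lambda\in\G(B)$ inside $\spn B$.
\item[\rm(b)] {\rm RCPLD} implies the piecewise {\rm RCPLD} for all these systems if and only if the same condition holds with $\A(\Gamma)$ and $\PP(\Gamma)$ interchanged.
\end{itemize}
\end{thm}
\begin{pf}
Both families are finite and closed under taking nonempty subpairs. The proof of (a) uses nothing else about them, so it also proves (b).

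Assume the covering condition and the piecewise RCPLD. Take an abnormal multiplier with a frame $(B_i)$. In each disjunctive block with $\lambda_i\ne0$, replace $B_i$ by some $A_i\in\PP(\Gamma)$ with $\lambda_i\in\G(A_i)\subseteq\spn B_i$. The piecewise RCPLD gives a nontrivial relation for the new frame at every $x$ near $\bar x$. A nontrivial combination of the independent vectors of $A_i$ is a nontrivial combination of those of $B_i$. So the relation is also a nontrivial one for $(B_i)$, and RCPLD holds.

Conversely, suppose that some nonzero $\lambda\in\G(B)$ is not covered inside $V=\spn B$. Lemma \ref{lem:test}, applied to $\PP(\Gamma)$, gives a system (\ref{test}) satisfying the piecewise RCPLD. By part (i) of that lemma, there is a nontrivial relation
\[
\sum_j\alpha_jc_j=\sum_{\beta\in B}\gamma_\beta\beta,\qquad \alpha\ge0,\quad\gamma_\beta\ge0\ \ (\beta\in B^I).
\]
Choose such a relation with minimal support $(J,B')$. Both $J$ and $B'$ are nonempty, because the $c_j$ are independent and so are the vectors of $B$. The relation defines an abnormal multiplier whose frame has $B'$ in the last block.

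Every linear relation among $\{c_j\}_{j\in J}$ and $B'$ is a multiple of the chosen one. Otherwise a multiple of it could be added so as to cancel a coefficient without reversing any sign, contrary to minimality.

At $x=ta$ with $t\ne0$, we have $\nabla g_j(x)=2t\|a\|^2a-c_j$. Suppose that
\[
\sum_{j\in J}\alpha'_j\nabla g_j(x)+\sum_{\beta\in B'}\gamma'_\beta\beta=0.
\]
All $c_j$ and $\beta$ are orthogonal to $a$, so $\sum_j\alpha'_j=0$. It follows that $(\alpha',\gamma')$ is a relation among $\{c_j\}_{j\in J}$ and $B'$, and hence a multiple of $(\alpha,\gamma)$. Since $\sum_j\alpha_j>0$, the multiple is zero. The family is thus independent for every $t\ne0$, and RCPLD fails.
\end{pf}

Dimension alone is no obstacle. An ortho-disjunctive cone with signed unit vectors as generators satisfies (a) in every dimension. Indeed, each $\lambda\in\G(B)$ is normal to some box, and the unit vectors of its support lie in $\spn B$. On the other hand, (a) requires every generating vector of $\Gamma$ to be parallel to a generating vector of a piece. Xu and Ye identified the failure of this property as the cause of their counterexample \cite[Example 4.1]{XY}. By Theorem \ref{thm:piece}, every such failure produces a counterexample.

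\begin{corollary}\label{cor:piece}
Let $p\ge3$, and let $\Gamma=\bigcup_rC_r\subset\R^p$ be a nonconvex union of full-dimensional polyhedral cones with $\conv\Gamma$ pointed. List one vector on each extreme ray of each piece, and suppose that any $p$ vectors of the list are linearly independent. Then some system {\rm(\ref{test})} satisfies the piecewise {\rm RCPLD} and violates {\rm RCPLD}.
\end{corollary}
\begin{pf}
Each extreme ray of $K=\conv\Gamma$ is an extreme ray of exactly one piece. They do not all come from the same piece, since $\Gamma$ is not convex. The edge graph of a polytope is connected, so some two-dimensional face of $K$ joins rays of different pieces. As $p\ge3$, this face lies in a facet of $K$. The outer normal $\beta$ of that facet spans an extreme ray of the pointed cone $K^\circ=\Nh_\Gamma(0)$. After scaling, $\{\beta\}$ is admissible for $\Gamma$.

The generating vectors of a piece are its facet normals. If $\beta$ were parallel to one of them, then $\beta^\perp$ would contain $p-1$ listed vectors of that piece and one listed vector of another piece. This contradicts the independence assumption. So $\PP(\Gamma)$ does not cover $\beta$ inside $\R\beta$, and the proof of Theorem \ref{thm:piece} gives the system.
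\end{pf}

For the set $\Gamma^*$ of Theorem \ref{thm:example}, the failure persists under every finite decomposition into full-dimensional polyhedral cones. The plane $m_1^\perp$ meets $\Gamma^*$ in only two rays, so it contains no facet of such a piece.

\section{Conclusions}

For smooth disjunctive systems, we have characterized the sets for which CPLD implies quasi-normality and those for which the piecewise RCPLD implies RCPLD. Whenever one of the criteria fails for a set in $\R^p$, a counterexample exists with $p$ convex quadratic inequalities and a single linear mapping into the set. The union $\Gamma^*$ of two simplicial cones in $\R^3$ violates the first implication in all linear coordinates, and the second for all decompositions into full-dimensional pieces. For a fixed system satisfying CPLD, however, quasi-normality fails only on a null set of coordinate systems. Our results on quasi-normality use continuous differentiability, and we have not treated the locally Lipschitz inequalities allowed in \cite{XY}.

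\end{document}
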